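\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Data}{\mathcal{D}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\title{Poisson and Bernoulli phase retrieval under radiation damage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study phase retrieval from Poisson or Bernoulli measurements of a specimen that is damaged while it is measured. The specimen decorrelates from its initial state exponentially in the accumulated dose, and the number of Gaussian measurements is unlimited. We give an exact formula for the best asymptotic correlation with the undamaged specimen. It is positive if and only if the critical dose of the specimen exceeds an explicit threshold, which decreases to $1/8$ particle per unknown as the dose per measurement tends to zero. An algorithm whose running time is linear in the size of its input attains this threshold. The spectral method, even with dose weighting, needs a critical dose that is larger by a factor of at least $4/3$.
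\end{abstract}

\noindent\textbf{Keywords:} phase retrieval, radiation damage, low-dose imaging, Poisson noise, weak recovery, spectral method

\section{Introduction}

The particles that form an image of a biological specimen also destroy it \cite{glaeser}. The destruction is gradual. The power of the signal from the original structure fades roughly exponentially with the accumulated dose, and the dose at which it has dropped by a factor $e$ is called the \emph{critical dose}. In cryo-electron microscopy, one therefore records a sequence of weak exposures and gives the later ones less weight \cite{grant}.

Motivated by such experiments, Dirksen, Krahmer, R\"omer and Salanevich \cite{dkrs} analyzed the recovery of an object $x\in\R^n$ from low-dose phaseless measurements. They use independent standard Gaussian vectors $a_i$, encode the dose per measurement as $\alpha=\|x\|_2^2$, and consider both a counting detector and a detector that reports only whether a particle has arrived. In their analysis, damage is the reason for taking $\alpha$ small, but the object never changes. Any dose per measurement then suffices if enough measurements are taken.

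We keep their two observation models and let the object deteriorate. If $x_i$ is its state at the $i$th measurement, with $x_0=x$, we observe
\begin{equation}\label{P}
y_i\sim\textit{Poisson}\bigl(|\ip{a_i}{x_i}|^2\bigr)\tag{P}
\end{equation}
or
\begin{equation}\label{B}
y_i\sim\textit{Bernoulli}\bigl(1-\exp(-|\ip{a_i}{x_i}|^2)\bigr).\tag{B}
\end{equation}
We impose no dose budget and ask how much can be learned about the undamaged object if one may go on measuring forever.

For an object that does not change, the problem is well understood. The spectral method \cite{cls} has a sharp threshold for weak recovery, that is, for achieving nonvanishing correlation with $x$, and its optimal preprocessing is known \cite{mm,lal}. Bayes-optimal errors for generalized linear models were determined in \cite{bkmmz}, and minimax rates for Poisson noise at low dose in \cite{hln}. The division of a fixed dose among one-bit diffraction patterns is studied in \cite{cf}. In these works the number of measurements or the total dose is prescribed. To our knowledge, the limit imposed by the damage itself has not been determined.

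In this paper, we determine this limit for exponential decorrelation. Let $D$ be the critical dose in particles per unknown. As $n\to\infty$, the best squared correlation with $x$ converges to the solution $q_*$ of
\begin{equation}\label{eq:qstar}
\Psi(q_*)=\max_{0\le q<1}\left\{\Psi(q)-\frac{\alpha}{8D}\cdot\frac{q^2}{1-q}\right\},
\end{equation}
where $\Psi$ is the mutual information of a scalar channel. It is positive if and only if $D$ exceeds
\begin{equation}\label{eq:threshold}
D_*=\frac{1+2\alpha}{8}\quad\text{for \eqref{P}},\qquad
D_*=\frac{(1+2\alpha)^2}{4\bigl(1+\sqrt{1+2\alpha}\bigr)}\quad\text{for \eqref{B}}.
\end{equation}
In particular, a specimen with $D\le1/8$ cannot be weakly recovered with either detector, at any fixed $\alpha$, even from infinitely many measurements.

The damage model and a reconstruction method are described in Section~\ref{sec:problem}. In Section~\ref{sec:limits}, we prove \eqref{eq:qstar} and \eqref{eq:threshold}. Section~\ref{sec:guarantees} shows that the method achieves weak recovery for every $D>D_*$, and Section~\ref{sec:spectral} shows that the weighted spectral method fails for $D<\frac43D_*$.

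\section{Problem formulation}\label{sec:problem}

Fix $\alpha,D>0$ and put $\delta=D/\alpha$. Each measurement replaces a small part of the structure by noise. More precisely, let $(\xi_i)_{i\in\mathbb Z}$ be the stationary process
\begin{equation}\label{eq:damage}
\xi_{i+1}=\rho\,\xi_i+\sqrt{1-\rho^2}\,\zeta_i,\qquad \rho=\exp\Bigl(-\frac1{2\delta n}\Bigr),
\end{equation}
with independent $\zeta_i\sim\Normal(0,I_n)$, and set
\[
u_i=\xi_i/\|\xi_i\|_2,\qquad x_i=\sqrt\alpha\,u_i.
\]
During $\delta n$ measurements, $Dn$ particles reach the detector on average, and $\ip{u_0}{u_i}^2$ falls to about $1/e$. Thus $D$ is the critical dose. The vectors $a_i\sim\Normal(0,I_n)$ are independent of each other and of the process. Given all of these, the $y_i$ are independent with law \eqref{P} or \eqref{B}, which we write as $p(\cdot\mid\ip{a_i}{u_i})$.

For $m\le\infty$, let $\Data_m=(a_i,y_i)_{1\le i\le m}$. The best squared correlation with the undamaged object is
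\[
R_{n,m}=\sup_{\hat u}\ \E\,\ip{\hat u(\Data_m)}{u_0}^2,
\]
where the supremum runs over all estimators with values in $\mathbb S^{n-1}$. Any estimator can be made equivariant by a random rotation. Hence $R_{n,m}$ is also the best value that can be guaranteed for every fixed $x$ with $\|x\|_2^2=\alpha$.

The detector enters through two scalar quantities. Let $g,g'$ be independent standard Gaussian variables. The first quantity is the mutual information, in nats,
\[
\Psi(q)=I(g;y),\qquad y\sim p\bigl(\cdot\mid\sqrt q\,g+\sqrt{1-q}\,g'\bigr),\qquad q\in[0,1].
\]
For the second, let $y\sim p(\cdot\mid g)$ and define
\[
\tau(y)=\E[g^2-1\mid y],\qquad s=\E\,\tau(y)^2.
\]
Put $\theta=2\alpha/(1+2\alpha)$ and $\pi_0=\mathbb P(y=0)=(1+2\alpha)^{-1/2}$. In model \eqref{P}, the law of $g^2$ given $y$ is a Gamma distribution with shape $y+\frac12$ and rate $\alpha+\frac12$, so $\tau(y)=2(y-\alpha)/(1+2\alpha)$. In model \eqref{B}, we have $\tau(0)=-\theta$ and $\E\tau(y)=0$. Consequently,
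\begin{equation}\label{eq:s}
s=2\theta\quad\text{for \eqref{P}},\qquad s=\frac{\theta^2\pi_0}{1-\pi_0}\quad\text{for \eqref{B}},\qquad\text{and in both cases}\quad \frac{D}{D_*}=2\delta s .
\end{equation}

The estimator of \cite{dkrs} is the leading eigenvector of $\sum_iy_ia_ia_i^\T$. Dose weighting suggests replacing this matrix by
\begin{equation}\label{eq:Y}
Y=\frac1n\sum_{i=1}^m\mathcal T_i(y_i)\,a_ia_i^\T,
\end{equation}
with a preprocessing function $\mathcal T_i$ that depends on time. We propose instead to weight products of measurements by the time that separates them. Let
\[
Z_i=\tau(y_i)\,(a_ia_i^\T-I_n).
\]
Fix positive integers $T,L$ and divide the measurements into windows of length $N=Tn$. Call $\mathbf i\in[N]^L$ \emph{admissible} if its entries are distinct modulo $L^2$. For the $j$th window, define
\begin{equation}\label{eq:W}
W_j=\frac1{n^L}\sum_{\mathbf i\text{ admissible}}\mu(\mathbf i)\,Z_{jN+i_1}\cdots Z_{jN+i_L},\qquad
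\mu(\mathbf i)=\rho^{\,i_1+|i_2-i_1|+\dots+|i_L-i_{L-1}|+(N-i_L)}.
\end{equation}
With $k=\lceil\log_2n\rceil$ and an independent $w\sim\Normal(0,I_n)$, our estimator is
\begin{equation}\label{eq:estimator}
\hat u=\frac{W_0W_1\cdots W_{k-1}w}{\|W_0W_1\cdots W_{k-1}w\|_2},
\end{equation}
chosen arbitrarily if the denominator vanishes. It starts from the last measurements, when the original structure is long gone, and follows the specimen backwards in time.

Drifting signals have been studied with methods of statistical physics in online learning \cite{kc} and in dynamic networks \cite{gzcmp}. The closest results to ours concern Gaussian multi-index models, which correspond to a trajectory in a subspace of fixed dimension and to bounded $m/n$. For these, one knows a variational formula over matrices for the mutual information \cite{aubin}, the threshold of approximate message passing \cite{troiani}, and the optimal threshold for scalar spectral preprocessing \cite{kzm}. Matrix-valued preprocessing is analyzed in \cite{ddmkl,kmp}. Formally inserting the correlations $\rho^{|i-j|}$ into the criteria of \cite{troiani} and \cite{kzm} leads to $D_*$ and $\frac43D_*$, respectively. However, these criteria concern particular algorithms, and none of these results covers an unlimited number of measurements of a trajectory that spans $\R^n$.

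Our proof of \eqref{eq:qstar} uses the information gained from one more measurement, as in \cite{rp}, and the Hamilton--Jacobi approach to inference \cite{mourrat}, including the use of convexity to select a solution \cite{cmx}. The new step is to balance this gain against the loss caused by one step of damage. This gives a stationary equation in one variable, which can be solved. The estimator \eqref{eq:estimator} combines self-avoiding walks \cite{hs} with a power method on fresh samples \cite{hp}.

\section{Recovery limits}\label{sec:limits}

Throughout, $n\ge3$, and $C,c>0$ denote constants that do not depend on $n$ or $m$. All statements apply to both \eqref{P} and \eqref{B}. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

We begin with the scalar channel. The upper bound in the following lemma holds for all $q$, which is what makes the threshold explicit.

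\begin{lemma}\label{l:psi}
The function $\Psi$ is continuous, convex and strictly increasing on $[0,1]$. For $0\le q<1$,
\[
\frac s4\,q^2-Cq^3\ \le\ \Psi(q)\ \le\ \frac s4\cdot\frac{q^2}{1-q}-\frac s{12}\,q^3 .
\]
\end{lemma}

\begin{proof}
Let $p_v(y\mid\omega)=\E\,p(y\mid\omega+\sqrt v\,g')$, and let $\Fi_v(\omega)=\sum_y(\partial_\omega p_v)^2/p_v$ be its Fisher information. For \eqref{P}, $\Fi_0(\omega)=4\alpha$ when $\omega\neq0$. The Fisher information for \eqref{B} is at most that for \eqref{P}, since the bit is a function of the count.

If $B$ is a Brownian motion, then $p_{1-q}(y\mid B_q)$ and $\partial_\omega p_{1-q}(y\mid B_q)$ are bounded martingales in $q$. It\^o's formula for $p\log p$, summed over $y$, gives
\[
\Psi(q)=\frac12\int_0^q\E\,\Fi_{1-t}(B_t)\,dt.
\]
Since $(a,b)\mapsto a^2/b$ is convex, the integrand is nondecreasing and at most $4\alpha$. Hence $\Psi$ is continuous and convex. With $v=1-q$ and $\omega=\sqrt q\,g$, we claim that
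\begin{equation}\label{eq:fisher}
sq-Cq^2\ \le\ \E\,\Fi_v(\omega)\ \le\ \frac{sq}{(1-q)(1-q^2)} .
\end{equation}
The remaining assertions follow by integration, because
\[
\frac{d}{dq}\Bigl(\frac s4\cdot\frac{q^2}{1-q}\Bigr)-\frac{sq}{2(1-q)(1-q^2)}=\frac{sq^2}{4(1-q^2)}\ge\frac s4q^2.
\]
To prove \eqref{eq:fisher}, put $b=1+2\alpha v=(1+2\alpha)(1-\theta q)$.

Consider the Poisson model first. For fixed $\lambda=\omega^2>0$, a Gaussian integral gives
\[
\E\,t^y=\bigl(b-(b-1)t\bigr)^{-1/2}\exp\Bigl(\frac{\alpha\lambda}b\Bigl(\frac t{b-(b-1)t}-1\Bigr)\Bigr).
\]
Thus $y$ is distributed as an independent sum $y'+y''$. Here $y'$ is negative binomial with mean $\alpha v$ and variance $\alpha vb$, and $y''$ is a sum of $\nu\sim\textit{Poisson}(\alpha\lambda/b)$ geometric variables. We argue as in the proof of Stam's inequality \cite{stam}. The variables
\[
S'=\frac{y'-\alpha v}{vb},\qquad S''=\frac{\nu-\alpha\lambda/b}{\lambda}
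\]
are independent and centered, with variances $\alpha/(vb)$ and $\alpha/(\lambda b)$. Their generating functions give $\E[S't^y]=\E[S''t^y]=\partial_\lambda\E\,t^y$. The score of $y$ with respect to $\lambda$ is therefore the conditional expectation of $(vS'+\lambda S'')/(v+\lambda)$ given $y$. It follows that
\begin{equation}\label{eq:stam}
\Fi_v(\omega)\le\frac{4\alpha}b\cdot\frac{\omega^2}{v+\omega^2}.
\end{equation}
By Jensen's inequality, $\E\,\Fi_v(\omega)\le4\alpha q/b=sq/(1-\theta q)$. For the lower bound, $y$ has mean $\alpha(\omega^2+v)$ and variance at most $\alpha(1+2\alpha)(1+2\omega^2)$ given $\omega$. The Cram\'er--Rao inequality yields $\Fi_v(\omega)\ge s\omega^2(1-2\omega^2)$.

In the Bernoulli model, let $\ell=\alpha\omega^2/b$ and $\pi=p_v(0\mid\omega)=b^{-1/2}e^{-\ell}$. Then
\[
\Fi_v(\omega)=\frac{\theta^2\omega^2}{(1-\theta q)^2}\cdot\frac\pi{1-\pi}
\ \ge\ \frac{\theta^2\omega^2}{e^{\alpha\omega^2}/\pi_0-1}\ \ge\ s\omega^2-C\omega^4 .
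\]
For the upper bound, weighting the law of $\omega$ by $\pi/\pi_0$ turns it into $\Normal(0,q(1-\theta q))$, under which $\ell$ has mean $\theta q/2$. Moreover,
\[
\frac{\omega^2}{1-\pi}\le\omega^2\Bigl(1+\frac1{\sqrt b\,(1+\ell)-1}\Bigr),
\]
and the right-hand side is concave in $\omega^2$. Jensen's inequality and $b(1+\theta q/2)^2\ge(1-\theta^2q^2)/\pi_0^2>1$ give
\[
\E\,\Fi_v(\omega)\le\frac{\theta^2\pi_0\,q}{1-\theta q}\cdot\frac1{1-\pi_0(1-\theta^2q^2)^{-1/2}} .
\]
The last denominator is concave in $q^2$, and it is positive at $q=1$ because $\pi_0^2=1-\theta$. It is therefore at least $(1-\pi_0)(1-q^2)$, which proves \eqref{eq:fisher}.
\end{proof}

Next, we relate the estimation of $u_0$ to the prediction of an additional measurement $(a_0,y_0)$ of the undamaged object. An \emph{observation} $F$ will be any function of the trajectory, of $\Data_\infty$, and of independent noise. We write
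\[
M_F=\E[u_0u_0^\T\mid F],\qquad \Lambda(F)=I(y_0;a_0,F)\le\Psi(1).
\]
Note that $R_{n,m}=\E\|M_{\Data_m}\|$.

\begin{lemma}\label{l:prediction}
\textup{(i)} If $F$ is a function of the observation $F'$, then $\E\|M_{F'}-M_F\|_F^2\le C\bigl(\Lambda(F')-\Lambda(F)\bigr)$.

\textup{(ii)} Let $u,u'$ be independent draws from the law of $u_0$ given an observation $F=F(n)$. If $\ip u{u'}\to q\in[0,1]$ in probability, then $\Lambda(F)\to\Psi(q)$.
\end{lemma}

\begin{proof}
Put $P_F(y)=\mathbb P(y_0=y\mid a_0,F)$. The vector $a_0$ is independent of $(u_0,F)$. As in \cite[Lemma 2]{dkrs}, a Gaussian integral gives
\[
\E\bigl[P_F(0)\,(a_0a_0^\T-I_n)\mid F\bigr]=-\theta\pi_0\,M_F .
\]
Since $\Var(a_0^\T Aa_0)=2\|A\|_F^2$ for symmetric $A$, the Cauchy--Schwarz and Pinsker inequalities imply
\[
\theta^2\pi_0^2\,\E\|M_{F'}-M_F\|_F^2\le2\,\E\bigl(P_{F'}(0)-P_F(0)\bigr)^2\le I(y_0;F'\mid a_0,F)=\Lambda(F')-\Lambda(F).
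\]

For (ii), take conditionally independent draws $u^1,\dots,u^j$. Then $\E P_F(y)^j=\E\prod_{l\le j}p(y\mid\ip{a_0}{u^l})$. The expectation over $a_0$ is a bounded continuous function of the Gram matrix of the draws, whose off-diagonal entries tend to $q$. Hence $P_F(y)\in[0,1]$ converges in moments, and so in distribution, to $p_{1-q}(y\mid\sqrt q\,g)$. Each term $-\E[P_F(y)\log P_F(y)]$ of the conditional entropy of $y_0$ therefore converges. By Jensen's inequality, it is dominated by the corresponding term of the entropy of $y_0$, which is finite and does not depend on $n$. Dominated convergence completes the proof.
\end{proof}

To meet the hypothesis of (ii), we add a noisy linear observation of the undamaged object. Let $X_h=h\xi_0+B_h$ for $h\ge0$, where $B$ is an independent Brownian motion in $\R^n$. Denote the mean and covariance of $\xi_0$ given $(\Data_m,X_h)$ by $\hat\xi_h$ and $\Sigma_h$. For finite $m$, define
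\[
\Phi_h=\log\E'\Bigl[\exp\Bigl(\ip{X_h}{\xi_0'}-\frac h2\|\xi_0'\|_2^2\Bigr)\prod_{i=1}^mp\bigl(y_i\mid\ip{a_i}{u_i'}\bigr)\Bigr],
\]
where $\E'$ integrates over an independent copy of the trajectory.

\begin{lemma}\label{l:variance}
For every $h\ge0$, $\Var(\Phi_h)\le C(1+h^2)(m+n)$.
\end{lemma}

\begin{proof}
Let $\Phi^{(i)}$ be $\Phi_h$ with the $i$th factor omitted, and let $\Delta_i=\Phi_h-\Phi^{(i)}$. Then $\Delta_i\le0$ is the logarithm of an average of $p(y_i\mid\ip{a_i}{u'})$ over unit vectors $u'$. Given the trajectory $\xi$, the averaging measure is independent of $(a_i,y_i)$. By Jensen's inequality,
\[
\E[\Delta_i^2\mid\xi]\le\sup_{u'\in\mathbb S^{n-1}}\E\bigl[\log^2p(y_i\mid\ip{a_i}{u'})\mid\xi\bigr]\le C,
\]
since $|\log p(y\mid z)|\le\alpha z^2+y\,|\log(\alpha z^2)|+\log y!$ in both models. The gradient of $\Phi_h$ in $X_h$ is $\hat\xi_h$, and $\E\|\hat\xi_h\|_2^2\le n$. The Efron--Stein inequality and the Gaussian Poincar\'e inequality thus give
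\[
\E\Var(\Phi_h\mid\xi)\le Cm+hn.
\]

It remains to treat $\phi(\xi)=\E[\Phi_h\mid\xi]$. Its gradient in $\xi_0$ is $\nabla_0\phi=h\,\E[\hat\xi_h\mid\xi]$. For $i\ge1$, the term $\E[\Phi^{(i)}\mid\xi]$ does not depend on $\xi_i$, while $\E[\Delta_i\mid\xi]$ depends on it only through the law of $y_i$. Thus, for $\xi_i\ne0$,
\[
\nabla_i\phi=\frac{I_n-u_iu_i^\T}{\|\xi_i\|_2}\ \E\bigl[\Delta_i\,(\partial_z\log p)(y_i\mid\ip{a_i}{u_i})\,a_i\mid\xi\bigr].
\]
Testing against a unit vector and using Cauchy--Schwarz with $\Fi_0\le4\alpha$, we get $\|\nabla_i\phi\|_2\le C/\|\xi_i\|_2$. Hence $\E\|\nabla_i\phi\|_2^2\le C/n$. The matrix $(\rho^{|i-j|})$ has norm at most $Cn$, so the Gaussian Poincar\'e inequality yields
\[
\Var(\phi)\le\sum_{i,j=0}^m\rho^{|i-j|}\,\E\ip{\nabla_i\phi}{\nabla_j\phi}\le2h^2n+Cn\sum_{i=1}^m\E\|\nabla_i\phi\|_2^2\le2h^2n+Cm.\qedhere
\]
\end{proof}

It is convenient to parametrize the additional observation by $r=h/(1+h)$. Up to scaling, $X_h$ is $S_r=\sqrt r\,\xi_0+\sqrt{1-r}\,\zeta$ with an independent $\zeta\sim\Normal(0,I_n)$. We set
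\[
q_{n,m}(r)=\frac1n\E\|\hat\xi_h\|_2^2,\qquad\Lambda_m(r)=\Lambda(\Data_m,S_r),\qquad J_m(r)=I(S_r;\Data_m).
\]
All three quantities are nondecreasing in $r$ and in $m$.

\begin{lemma}\label{l:overlap}
Let $m=m(n)=o(n^2)$. Every sequence of dimensions tending to infinity has a subsequence along which $q_{n,m}$ converges pointwise to a nondecreasing function $q:(0,1)\to[0,1]$ and, for almost every $r$,
\[
\Lambda_m(r)\to\Psi(q(r)),\qquad\E\|M_{\Data_m,S_r}\|\to q(r).
\]
\end{lemma}

\begin{proof}
Helly's selection theorem provides $q$. We use the filtering equations of stochastic localization (see, e.g., \cite{em}). The process $\tilde B_h=X_h-\int_0^h\hat\xi_t\,dt$ is a Brownian motion for the filtration generated by $\Data_m$ and $X$, and
\[
d\hat\xi_h=\Sigma_h\,d\tilde B_h,\qquad d\Phi_h=\tfrac12\|\hat\xi_h\|_2^2\,dh+\ip{\hat\xi_h}{d\tilde B_h}.
\]
The first equation gives $\int_0^\infty\E\|\Sigma_h\|_F^2\,dh\le n$. Along a further subsequence, $\E\|\Sigma_h\|_F^2=o(n^2)$ for almost every $h$. Fix such an $h$ for which $q$ is continuous at $r$.

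Let $Q_t=\|\hat\xi_t\|_2^2/n$. By the second equation and Lemma~\ref{l:variance}, the variance of $\int_h^{h+\varepsilon}Q_t\,dt$ tends to zero for each $\varepsilon>0$. Since $\hat\xi_t$ is a martingale,
\[
\E|Q_t-Q_h|\le2\,(\E Q_t-\E Q_h)^{1/2}\qquad\text{for }t\ge h.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we find that $Q_h\to q(r)$ in $L^1$.

Two independent draws $\xi,\xi'$ from the conditional law of $\xi_0$ satisfy
\[
\E\bigl(\ip\xi{\xi'}-nQ_h\bigr)^2=\E\bigl[\|\Sigma_h\|_F^2+2\,\hat\xi_h^\T\Sigma_h\hat\xi_h\bigr]=o(n^2),
\]
where we used $\E\|\hat\xi_h\|_2^4\le3n^2$. As $\|\xi\|_2^2/n\to1$, Lemma~\ref{l:prediction}(ii) gives the first limit. The second follows from
\[
\E\Bigl\|M_{\Data_m,S_r}-\frac1n\hat\xi_h\hat\xi_h^\T\Bigr\|\le\E\Bigl|1-\frac{\|\xi_0\|_2^2}n\Bigr|+\frac1n\E\|\Sigma_h\|_F\to0.\qedhere
\]
\end{proof}

The next lemma expresses the balance between measurement and damage. It also reduces infinitely many measurements to finitely many.

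\begin{lemma}\label{l:balance}
For finite $m$ and $r\in[0,1]$,
\begin{equation}\label{eq:balance}
J_{m+1}(r)=J_m(\rho^2r)+\Lambda_m(\rho^2r)-\Lambda_m(0).
\end{equation}
For $0<r<1$,
\begin{equation}\label{eq:immse}
J_m'(r)=\frac n2\cdot\frac{q_{n,m}(r)-r}{(1-r)^2},\qquad J_m(r)\le-\frac n2\log(1-r).
\end{equation}
Moreover, $0\le R_{n,\infty}-R_{n,m}\le C\sqrt{n/m}$ for $m\ge1$.
\end{lemma}

\begin{proof}
By stationarity, $J_{m+1}(r)$ is the mutual information between $\sqrt r\,\xi_{-1}+\sqrt{1-r}\,\zeta$ and $(a_0,y_0,\Data_m)$. The Gaussian vector $\xi_{-1}-\rho\xi_0$ is independent of $(\xi_i)_{i\ge0}$. Therefore
\[
J_{m+1}(r)=I(S_{\rho^2r};\Data_m,a_0,y_0)=J_m(\rho^2r)+I(S_{\rho^2r};y_0\mid a_0,\Data_m),
\]
which is \eqref{eq:balance}. Next, $J_m(r)=I(X_h;\xi_0)-I(X_h;\xi_0\mid\Data_m)$, and the first term equals $-\frac n2\log(1-r)$. The I-MMSE identity \cite{gsv} states that $\partial_hI(X_h;\xi_0\mid\Data_m)=\frac12\E\|\xi_0-\hat\xi_h\|_2^2$. Together with $dh/dr=(1-r)^{-2}$, this proves \eqref{eq:immse}.

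Applying \eqref{eq:balance} $n$ times gives $J_{m+n}(1)\le J_m(e^{-1/\delta})+n\Psi(1)\le Cn$ for every $m$. Hence $I(\xi_0;\Data_\infty)\le Cn$. The later measurements $\Data_{>m}=(a_i,y_i)_{i>m}$ are conditionally independent of $\Data_m$ given $\xi_m$. We apply the chain rule to $\Data_m$ in reverse order and use stationarity to obtain
\[
m\bigl(\Lambda_\infty(0)-\Lambda_m(0)\bigr)\le\sum_{j=0}^{m-1}\bigl(\Lambda_\infty(0)-\Lambda_j(0)\bigr)=I(\Data_m;\Data_{>m})\le I(\xi_m;\Data_{>m})\le Cn.
\]
The last assertion now follows from Lemma~\ref{l:prediction}(i).
\end{proof}

In the limit, \eqref{eq:balance} will say that $\mathcal H(r,q(r))$ is constant, where
\[
\mathcal H(r,q)=\Psi(q)-\frac{r(q-r)}{2\delta(1-r)^2}.
\]
Monotonicity of $q$ determines the constant. We write $V(q)=\Psi(q)-\frac{q^2}{8\delta(1-q)}$ for the function maximized in \eqref{eq:qstar}. Since $0\le\max V<\Psi(1)$, equation \eqref{eq:qstar} has a unique solution $q_*\in[0,1)$.

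\begin{lemma}\label{l:selection}
Let $q:(0,1)\to[0,1]$ be nondecreasing and let $\lambda\in\R$. If $\mathcal H(r,q(r))=\lambda$ for almost every $r$, then $\lambda=\Psi(q(0+))=\max V$. In particular, $q(0+)=q_*$.
\end{lemma}

\begin{proof}
By continuity, the one-sided limits satisfy $\mathcal H(r,q(r\pm))=\lambda$ for every $r\in(0,1)$. Letting $r\to0$ gives $\lambda=\Psi(q(0+))$. As $\Psi$ is bounded, we also have
\begin{equation}\label{eq:near1}
q(r\pm)=r+\mathcal O\bigl((1-r)^2\bigr)\qquad\text{as }r\to1.
\end{equation}
For $r,t\in[0,1)$, a direct computation shows that
\begin{equation}\label{eq:square}
\mathcal H(r,t)-V(t)=\frac{\bigl((1+r)t-2r\bigr)^2}{8\delta(1-t)(1-r)^2}\ge0.
\end{equation}

Let $t\in[0,1)$. If $t\le q(0+)$, then $V(t)\le\Psi(t)\le\lambda$. Otherwise, by \eqref{eq:near1}, there is $r\in(0,1)$ with $q(r-)\le t\le q(r+)$. Convexity of $\mathcal H(r,\cdot)$ then gives $V(t)\le\mathcal H(r,t)\le\lambda$. Thus $\max V\le\lambda$.

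If $q(0+)=0$, then $\lambda=0=V(0)$. Otherwise, the inequality $q(r+)\ge2r/(1+r)$ holds near $0$, and by \eqref{eq:near1} it fails near $1$. Let $r_0\in(0,1)$ be the supremum of the points at which it holds. Since $q$ has no downward jumps, $q(r_0+)=2r_0/(1+r_0)$. Now \eqref{eq:square} gives $\lambda=V(q(r_0+))$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $\alpha,D>0$, and let the measurements follow the Poisson model \eqref{P} or the Bernoulli model \eqref{B} with damage \eqref{eq:damage}. If $m=m(n)\le\infty$ and $m/n\to\infty$, then
\[
\lim_{n\to\infty}R_{n,m}=q_*,
\]
where $q_*$ is given by \eqref{eq:qstar}. Moreover, $q_*>0$ if and only if $D>D_*$, with $D_*$ as in \eqref{eq:threshold}.
\end{theorem}

\begin{proof}
By the last assertion of Lemma~\ref{l:balance}, it suffices to prove convergence for one sequence with $m/n\to\infty$. Put $m_0=\lceil n^{3/2}\rceil$. The integrals $\int_0^1J_m(r)\,dr$ are nondecreasing in $m$ and lie in $[0,n/2]$. We can therefore choose $m\in[m_0,2m_0)$ with
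\[
\int_0^1|J_{m+1}(r)-J_m(r)|\,dr\le\frac n{2m_0}\to0 .
\]
From any subsequence, extract a further one along which the integrand tends to zero almost everywhere, $\Lambda_m(0)$ converges to some $\lambda$, and the conclusions of Lemma~\ref{l:overlap} hold.

Let $r$ be a continuity point of $q$. Since $n(1-\rho^2)\to1/\delta$ and $q_{n,m}$ is monotone, \eqref{eq:immse} gives
\[
J_m(r)-J_m(\rho^2r)\to\frac{r(q(r)-r)}{2\delta(1-r)^2}.
\]
Monotonicity of $\Lambda_m$ likewise gives $\Lambda_m(\rho^2r)\to\Psi(q(r))$. Passing to the limit in \eqref{eq:balance}, we obtain $\mathcal H(r,q(r))=\lambda$ for almost every $r$. By Lemma~\ref{l:selection}, $q(0+)=q_*$ and $\lambda=\Psi(q_*)$.

It remains to remove the additional observation. Lemmas~\ref{l:prediction}(i) and~\ref{l:overlap} show that, for almost every $r$,
\[
\limsup_n|R_{n,m}-q(r)|^2\le C\lim_n\bigl(\Lambda_m(r)-\Lambda_m(0)\bigr)=C\bigl(\Psi(q(r))-\Psi(q_*)\bigr).
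\]
Letting $r\to0$ yields $R_{n,m}\to q_*$ along the subsequence, and hence along the whole sequence.

Finally, $q_*>0$ if and only if $\max V>0$. If $2\delta s\le1$, the upper bound of Lemma~\ref{l:psi} gives $V\le0$. If $2\delta s>1$, the lower bound gives $V(q)>0$ for small $q>0$. By \eqref{eq:s}, this is the claimed threshold.
\end{proof}

\begin{remark}
Fix $\alpha$ and let $D=(1+\varepsilon)D_*$ with $0<\varepsilon\le1$. Since $\Psi$ is bounded, $V$ is negative near $1$, uniformly in $\varepsilon$. Lemma~\ref{l:psi} then gives $\max V\asymp\varepsilon^3$ and $\Psi(q)\asymp q^2$, so that
\[
q_*\asymp(D-D_*)^{3/2}\qquad\text{as }D\downarrow D_*.
\]
In the Poisson model, $\Psi(1)-\Psi(1-v)\sim2\alpha v$ as $v\to0$. Minimizing $2\alpha v+1/(8\delta v)$ gives
\[
1-q_*\sim\frac1{2\sqrt D}\qquad\text{as }D\to\infty.
\]
\end{remark}

\begin{remark}\label{r:fractionation}
Formula \eqref{eq:qstar} also determines how the dose should be divided. It says that $q_*$ is the largest $t$ for which some $q\in[t,1)$ satisfies
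\[
\int_t^q\frac{\Psi'(r)}\alpha\,dr\ge\frac{q^2}{8D(1-q)} .
\]
By \eqref{eq:stam}, both models obey $\Psi'(r)/\alpha\le2\,\E\bigl[rg^2/(1-r+rg^2)\bigr]$. The explicit Fisher information of \eqref{B} shows that equality holds in the limit $\alpha\to0$, and the same follows for \eqref{P}. Hence, for every $D$, the supremum of $q_*$ over $\alpha$ is approached as $\alpha\to0$, and it is the same for the two detectors.
\end{remark}

The Bernoulli sampling bound of \cite{dkrs} is smallest at $\alpha=1$. That choice economizes on measurements, but it requires a specimen with $D>0.82$, more than six times the limit $1/8$. When damage is the constraint, Remark~\ref{r:fractionation} shows that very weak exposures are optimal, and that the one-bit detector then loses nothing.

\section{Recovery guarantees}\label{sec:guarantees}

In this section and the next, we fix any sequence of unit vectors $u_i$ with
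\begin{equation}\label{eq:gram}
\bigl|\ip{u_i}{u_j}-\rho^{|i-j|}\bigr|\le n^{-1/3}\qquad\text{for }0\le i,j\le n^2,
\end{equation}
and take expectations over the remaining randomness. By Bernstein's inequality and a union bound, the process \eqref{eq:damage} satisfies \eqref{eq:gram} with probability $1-o(1)$. The results also apply to any other damage mechanism that is independent of the measurements and has these correlations.

The amplification of the signal by one window is
\[
\Gamma=\Bigl(\frac sn\Bigr)^L\sum_{\mathbf i\text{ admissible}}\mu(\mathbf i)^2.
\]
We first show that it can be made large whenever $D>D_*$.

\begin{lemma}\label{l:gain}
If $2\delta s>1$, there are $T$ and $L$ for which $\Gamma$ converges to a finite limit larger than $3$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the positive semidefinite operator on $L^2[0,T]$ with kernel $e^{-|t-t'|/\delta}$. Riemann summation in each residue class gives
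\[
\lim_n\Gamma=\prod_{j<L}\Bigl(1-\frac j{L^2}\Bigr)\,s^L\,\bigl\langle e^{-t/\delta},\mathcal K^{L-1}e^{-(T-t)/\delta}\bigr\rangle
\ge\frac12e^{-2T/\delta}s^L\ip1{\mathcal K^{L-1}1}.
\]
We have $\ip1{\mathcal K1}\ge2\delta T-2\delta^2$. For $T>\delta$, Jensen's inequality for the spectral measure yields $\ip1{\mathcal K^{L-1}1}\ge T(2\delta-2\delta^2/T)^{L-1}$. Choose $T$ with $s(2\delta-2\delta^2/T)>1$, and then take $L$ large.
\end{proof}

The next lemma shows that the length of a vector unrelated to the specimen grows only by a factor of about $\sqrt\Gamma$. Constants may now depend on $T$ and $L$.

\begin{lemma}\label{l:moments}
For $0\le j<k$ and deterministic $v,w\in\R^n$,
\begin{align}
\Var\ip v{W_jw}&\le\frac Cn\|v\|_2^2\|w\|_2^2,\label{eq:var}\\
\E\|W_jw\|_2^2&\le\Bigl(\Gamma+\frac Cn\Bigr)\|w\|_2^2+\frac CN\sum_{i=1}^N\ip{u_{jN+i}}w^2.\label{eq:norm}
\end{align}
\end{lemma}

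\begin{proof}
It suffices to consider $W_0$. Decomposing $a_i$ along $u_i$ and its orthogonal complement gives
\begin{equation}\label{eq:wick}
\E Z_i=s\,u_iu_i^\T,\qquad
\E\bigl[(Z_i)_{ab}(Z_i)_{cd}\bigr]=s\,(I_{ac}I_{bd}+I_{ad}I_{bc})+E_{abcd}.
\end{equation}
Here $I=I_n$, and $E_{abcd}$ is a linear combination of the product of four entries of $u_i$ and the six products of one entry of $I$ with two entries of $u_i$. Its coefficients depend only on $\alpha$ and the model.

For \eqref{eq:norm}, write $\ip{Z_{i_1}\cdots Z_{i_L}w}{Z_{j_1}\cdots Z_{j_L}w}$ in coordinates. Each matrix has a left and a right \emph{slot}. Each summation index is a \emph{link}, which joins two slots or joins a slot to $w$. The \emph{middle} link joins $Z_{i_1}$ and $Z_{j_1}$. Take expectations and choose one term of \eqref{eq:wick} for each measurement. Every slot is then either closed by a vector $u_i$ or tied by $I$ to another slot of the same measurement. The coordinate sum factorizes into cycles, each contributing $n$, and paths, each contributing an inner product of vectors among $w$ and the $u_i$.

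Suppose that $\mathbf i$ and $\mathbf j$ share $t$ measurements. There are $\mathcal O(n^{2L-t})$ such pairs. Only the $4t$ slots of shared measurements can lie on cycles. If $t\ge1$, the right slot of the last shared matrix in each product cannot, which leaves $4t-2$ slots. The entries of each tuple are distinct, so only the middle link can form a cycle by itself, and every other cycle uses at least four slots. Hence there are at most $t$ cycles. After division by $n^{2L}$, the terms with fewer than $t$ cycles contribute at most $C\|w\|_2^2/n$.

If there are exactly $t\ge1$ cycles, then the middle link is a cycle, all other cycles have two links, and all $4t-2$ slots are used. The shared measurements must then occupy the first $t$ positions of both tuples. For $t<L$, including $t=0$, the last matrices are therefore unshared, and the term contains the factor $\ip{u_{i_L}}w\ip{u_{j_L}}w$. These terms contribute at most
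\[
\frac C{N^2}\Bigl(\sum_{i=1}^N|\ip{u_i}w|\Bigr)^2\le\frac CN\sum_{i=1}^N\ip{u_i}w^2.
\]

For $t=L$, each cycle with two links matches a pair of consecutive entries of $\mathbf i$ with the same unordered pair in $\mathbf j$. Since $i_1=j_1$, this forces $\mathbf i=\mathbf j$. At each of the first $L-1$ measurements, the left slots are tied together and so are the right slots, with coefficient $s$. At the last measurement, the left slots are tied. If its right slots are tied as well, the total contribution is $n^{-2L}\sum_{\mathbf i}\mu(\mathbf i)^2(sn)^L\|w\|_2^2=\Gamma\|w\|_2^2$. Otherwise they are closed by $u_{i_L}$, and the contribution is again at most $\frac CN\sum_i\ip{u_i}w^2$. This proves \eqref{eq:norm}.

In \eqref{eq:var}, only pairs with $t\ge1$ have nonzero covariance. There is now no middle link, so the same count gives at most $t-1$ cycles. Each covariance is thus at most $Cn^{t-1}\|v\|_2^2\|w\|_2^2$ in absolute value, and summing proves the claim.
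\end{proof}

Iterating these bounds over the windows gives weak recovery in the entire range in which it is possible.

\begin{theorem}\label{thm:algorithm}
Let $D>D_*$, assume \eqref{eq:gram}, and choose $T,L$ as in Lemma~\ref{l:gain}. There is $c>0$ such that, for all large $n$, the estimator \eqref{eq:estimator} satisfies
\[
\E\ip{\hat u}{u_0}^2\ge c .
\]
It uses $m=\mathcal O(n\log n)$ measurements and $\mathcal O(mn)$ arithmetic operations.
\end{theorem}

\begin{proof}
Put $w_k=w$ and $w_j=\Gamma^{-1}W_jw_{j+1}$, so that $\hat u=w_0/\|w_0\|_2$. For $j\le l$, let
\[
P_{j,l}=\Gamma^{j-l}\,(\E W_j)\cdots(\E W_{l-1}),\qquad P_{j,j}=I_n.
\]
By \eqref{eq:wick}, $\ip{u_{jN}}{P_{j,l}u_{lN}}$ is a positive combination of products of $\mathcal O(\log n)$ inner products $\ip{u_i}{u_{i'}}$ with $|i-i'|\le2N$. By \eqref{eq:gram}, each of these equals $\rho^{|i-i'|}(1+\mathcal O(n^{-1/3}))$. Replacing them by $\rho^{|i-i'|}$ gives exactly $1$, by the definition of $\Gamma$. For $j<l$, the triangle inequality bounds $\|P_{j,l}\|$ by the same sum without the first and last inner products, and these are bounded below by a constant. Hence
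\begin{equation}\label{eq:mean}
\ip{u_0}{P_{0,k}u_{kN}}=1+o(1),\qquad\|P_{j,l}\|\le C.
\end{equation}

Let $A_j=\|\E\,w_jw_j^\T\|$ and $U_j=\E\|w_j\|_2^2$. The windows are independent, so the summands in
\[
w_j=P_{j,k}w_k+\frac1\Gamma\sum_{l=j}^{k-1}P_{j,l}\,(W_l-\E W_l)\,w_{l+1}
\]
are uncorrelated. We apply Lemma~\ref{l:moments} conditionally on $w_{l+1}$ and use \eqref{eq:mean} and $\Gamma\ge3$. For large $n$, this gives
\[
A_j\le C+\frac Cn\sum_{l=j+1}^kU_l,\qquad U_j\le\frac12U_{j+1}+CA_{j+1},\qquad U_k=n.
\]
With $A=\max_jA_j$, it follows that $U_j\le2^{j-k}n+2CA$ and $A\le C+\frac Cn(2n+2CkA)$. Since $k/n\to0$ and $2^k\ge n$, both $A$ and $U_0$ are bounded. By \eqref{eq:mean} and H\"older's inequality,
\[
1+o(1)=\E\bigl[\ip{u_0}{w_0}\ip{u_{kN}}{w}\bigr]\le\bigl(\E\ip{\hat u}{u_0}^4\bigr)^{1/4}\,U_0^{1/2}\,3^{1/4}.
\]
As $\ip{\hat u}{u_0}^4\le\ip{\hat u}{u_0}^2$, the correlation bound follows.

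To apply $W_j$ to a vector, fix the residues of $i_1,\dots,i_L$ modulo $L^2$. There is a bounded number of choices, and for each of them the sums can be evaluated from right to left. Each of the $L$ steps applies at most $N$ matrices $Z_i$ to vectors and convolves a sequence of $N$ vectors with $\rho^{|\cdot|}$. The convolution takes one forward and one backward recursion. One window therefore costs $\mathcal O(Nn)$ operations.
\end{proof}

\section{Limits of the spectral method}\label{sec:spectral}

We return to the matrix $Y$ in \eqref{eq:Y}. We fix $K\ge1$ and assume \eqref{eq:gram}, $m\le n\log^Kn$, and $|\mathcal T_i(y)|\le K(1+y)$. The real functions $\mathcal T_i$ are deterministic and may depend arbitrarily on $i$ and $n$.

The following lemma limits the signal that any weighting can collect in a single direction.

\begin{lemma}\label{l:nagy}
Uniformly in $\beta_1,\dots,\beta_m\ge0$,
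\[
\Bigl\|\frac1n\sum_{i=1}^m\beta_iu_iu_i^\T\Bigr\|\le\Bigl(\sqrt{3\delta/2}+o(1)\Bigr)\Bigl(\frac1n\sum_{i=1}^m\beta_i^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\frac1n\sum_i\beta_i^2=1$. The norm equals $\frac1n\sum_{i,j}\sqrt{\beta_i\beta_j}\,v_iv_j\ip{u_i}{u_j}$ for some unit vector $v\in\R^m$. Replacing the inner products by $\rho^{|i-j|}$ causes an error of at most $n^{-1/3}\sqrt{m/n}=o(1)$.

Let $\varphi$ equal $\sqrt{n\beta_i}\,|v_i|$ on $(\frac{i-1}n,\frac in]$ and zero elsewhere. By H\"older's inequality, $\|\varphi\|_{4/3}\le1$. Put $\kappa=1/(2\delta)$ and $f=e^{-\kappa|\cdot|}*\varphi$. The remaining sum is at most $\rho^{-1}\mathcal Q$, where $\mathcal Q=\int\varphi f$. Since $-f''+\kappa^2f=2\kappa\varphi$, we have $\|f'\|_2^2+\kappa^2\|f\|_2^2=2\kappa\mathcal Q$.

The inequality of Sz.-Nagy \cite{nagy} states that $\|f\|_4^4\le3^{-1/2}\|f\|_2^3\|f'\|_2$ for $f\in H^1(\R)$. Combining it with $a^{3/2}b^{1/2}\le\frac{3\sqrt3}{16}(a+b)^2$, we obtain
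\[
\mathcal Q^4\le\|f\|_4^4\le\frac3{16\kappa^3}(2\kappa\mathcal Q)^2=\frac{3\delta}2\,\mathcal Q^2.\qedhere
\]
\end{proof}

We combine this bound with the leave-one-out analysis of the resolvent, as in \cite{sb}.

\begin{theorem}\label{thm:spectral}
If $D<\frac43D_*$, then
\[
\max\bigl\{|\lambda|\,\ip v{u_0}^2:\ Yv=\lambda v,\ \|v\|_2=1\bigr\}\to0\qquad\text{in probability.}
\]
Thus every eigenvector whose eigenvalue stays away from zero is asymptotically orthogonal to $x$.
\end{theorem}

\begin{proof}
We write $\tO(\varepsilon_n)$ for a quantity whose $L^p$ norm, for each fixed $p$, is at most $\varepsilon_n$ times a power of $\log n$. Put $t_i=\mathcal T_i(y_i)$, and let $Y_i$ be $Y$ without its $i$th summand. The $y_i$ have exponential tails, so the standard bound for Gaussian matrices gives
\[
\|Y\|,\ \|Y_i\|\le\max_j|t_j|\cdot\Bigl\|\frac1n\sum_ja_ja_j^\T\Bigr\|=\tO(1),
\]
and $\|Y\|\le\log^{K+2}n$ with probability $1-o(1)$. Let $\eta=\log^{-K}n$. All estimates below are uniform over $z\in\mathbb C$ with $\im z=\eta$ and $|z|\le2\log^{K+2}n$. Define
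\[
G=(Y-zI_n)^{-1},\quad G_i=(Y_i-zI_n)^{-1},\quad\gamma=\frac1n\E\tr G,\quad\gamma_i=\frac1na_i^\T G_ia_i.
\]

We have $\|G_i\|\le1/\eta$ and $|\tr(G-G_i)|\le1/\eta$. Concentration of Gaussian quadratic forms and the bounded differences inequality therefore give $\gamma_i-\gamma=\tO(n^{-1/2})$. Since $\im G_i\succeq\eta(\|Y_i\|+|z|)^{-2}I_n$, and likewise for $G$, both $1/\im\gamma_i$ and $1/\im\gamma$ are $\tO(1)$. Moreover, $|t/(1+t\gamma)|\le1/\im\gamma$ for real $t$, and similarly for $\gamma_i$. For fixed unit vectors $v,v'$, the Sherman--Morrison formula gives
\begin{gather}
v^\T(G-G_i)v'=-\frac1n\cdot\frac{t_i}{1+t_i\gamma_i}\,(v^\T G_ia_i)(a_i^\T G_iv')=\tO(1/n),\label{eq:loo}\\
I_n+zG=YG=\frac1n\sum_{i=1}^m\frac{t_i}{1+t_i\gamma_i}\,a_ia_i^\T G_i.\notag
\end{gather}

Test the last identity against $v,v'$, replace $\gamma_i$ by $\gamma$, and take expectations. The matrix $G_i$ is independent of $(a_i,y_i)$, and $\E[a_ia_i^\T\mid y_i]=I_n+\tau(y_i)u_iu_i^\T$. Using \eqref{eq:loo} to replace $\E G_i$ by $\E G$, we find that, in spectral norm,
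\[
\gamma\,(I_n+z\,\E G)=(\bar b\,I_n+H)\,\E G+\tO(n^{-1/2}),
\]
where
\[
b_i=\frac{\gamma t_i}{1+\gamma t_i},\qquad\bar b=\frac1n\sum_i\E b_i,\qquad H=\frac1n\sum_i\E[b_i\tau(y_i)]\,u_iu_i^\T .
\]
The nuclear norm of $H$ is $\tO(1)$. Taking the normalized trace and substituting back therefore yields
\begin{equation}\label{eq:equivalent}
1+z\gamma=\bar b+\tO(n^{-1/2}),\qquad(I_n+H)\,\E G=\gamma I_n+\tO(n^{-1/2}).
\end{equation}
Dividing the first equation by $\gamma$ and taking imaginary parts gives
\[
\frac1n\sum_i\E|b_i|^2=1-\frac{\eta|\gamma|^2}{\im\gamma}+\tO(n^{-1/2})\le1+o(1).
\]
In particular, $|z\gamma|\le C\log^{K/2}n$. By Cauchy--Schwarz, the numbers $\beta_i=|\E[b_i\tau(y_i)]|$ satisfy $\frac1n\sum_i\beta_i^2\le s+o(1)$. Lemma~\ref{l:nagy} now gives
\[
\|H\|\le\Bigl\|\frac1n\sum_i\beta_iu_iu_i^\T\Bigr\|\le\sqrt{3\delta s/2}+o(1).
\]
By \eqref{eq:s}, $3\delta s/2<1$. We can thus invert $I_n+H$ in \eqref{eq:equivalent} and obtain $|z|\,\|\E G\|\le C\log^{K/2}n$.

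By \eqref{eq:loo} and the Efron--Stein inequality, $u_0^\T Gu_0$ has variance $\tO(1/n)$. Only polylogarithmically many points $z$ in our range have real part in $\eta\mathbb Z$. With probability $1-o(1)$, we therefore have $|z|\,|u_0^\T Gu_0|\le C\log^{K/2}n$ at all of them. Given an eigenpair $(\lambda,v)$, choose such a point with $|\operatorname{Re}z-\lambda|\le\eta$ and $|z|\ge|\lambda|$. The spectral decomposition of $G$ gives
\[
|\lambda|\,\ip v{u_0}^2\le2\eta\,|z|\,\im\bigl(u_0^\T Gu_0\bigr)\le C\log^{-K/2}n.\qedhere
\]
\end{proof}

\begin{remark}
For nonnegative weights, the largest eigenvalue of $Y$ is at least $\max_i\mathcal T_i(y_i)\|a_i\|_2^2/n$. Theorem~\ref{thm:spectral} thus applies to the leading eigenvector whenever some observed weight is bounded away from zero. This includes the estimator of \cite{dkrs}, its truncated versions, and any fixed bounded dose-weighting profile.
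\end{remark}

For $D_*<D<\frac43D_*$, the undamaged object can therefore be weakly recovered by an efficient algorithm although these spectral estimators fail. We have not shown that a weighted spectral method succeeds for every $D>\frac43D_*$. Likewise, Theorem~\ref{thm:algorithm} attains the threshold of Theorem~\ref{thm:main}, but we do not know whether the optimal value $q_*$ can be attained in polynomial time.

\end{document}
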